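# PIECEWISE LIPSCHITZ STABILITY AND RECOVERY FROM APPROXIMATE DATA IN LINEAR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when linear semi-infinite programs can be solved from approximate data, by any method, without a constraint qualification or a boundedness assumption. Let the index set be a cube, and let the coefficients range over a given Denjoy–Carleman class. If the class is quasianalytic, the parameter space is a countable union of compact sets on each of which the optimal value (if finite) and the least-norm solution (if it exists) are Lipschitz functions of the data in some $C^k$ norm. Consequently, one method recovers them, from data with uniform error $\varepsilon$, with error $O(\varepsilon^\theta)$ for every $\theta<1$. For analytic data the error is at most $\varepsilon$ times a power of $|\log\varepsilon|$, and no fixed power suffices. The constants depend on the problem, and the method is not claimed to be efficient. If the class is not quasianalytic, no method converges to the optimal value of all the solvable problems in two variables. For an arbitrary index set, and a $\sigma$-compact set of bounded coefficient functions containing zero, we characterize the existence of a convergent method by a quantitative Farkas lemma.

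## 1. Introduction

A linear semi-infinite programming (LSIP) problem in $\mathbb R^n$, with index set $T$, has the form

$$\pi:\quad \text{Inf }\{c'x\mid a_t'x\ge b_t,\ t\in T\}.$$

We write $\pi=(c,\sigma)$, where $\sigma$ is the constraint system, and denote by $F$, $F^*$, and $v=\vartheta(\pi)\in[-\infty,+\infty]$ the feasible set, the optimal set, and the optimal value. If $F^*\neq\emptyset$, its point of least Euclidean norm is the *normal solution* $x^*(\pi)$. The *status* of $\pi$ says whether it is inconsistent, unbounded, bounded but unsolvable, or solvable. Problems with the same variables and index set are compared through

$$\delta(\pi_1,\pi):=\max\Big\{\|c^1-c\|_\infty,\ \sup_{t\in T}\|(a^1_t,b^1_t)-(a_t,b_t)\|_\infty\Big\}.$$

The stability theory of Cánovas, López, Parra, and Todorov [2] describes what happens when a nearby problem $\pi_1$ is solved in place of $\pi$. If the strong Slater condition holds and $F^*$ is nonempty and bounded, then $\vartheta$ is Lipschitz around $\pi$ ([2, Thm. 4.2]; see [3] for explicit constants). If that condition fails, $F^*$ is unbounded, and $F\ne F^*$, then all the stability properties in [2, Table 5.1] fail.

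Ill-posedness, however, rules out only one way of using the data. When $T$ is finite, every solvable problem can be solved from approximate data by regularization [17], [18]. We ask whether this remains true in LSIP, and with what accuracy. The general convergence theorems known to us for semi-infinite problems rely on a Slater condition or on boundedness (see [6], [8], [12]).

An *observation of $\pi$ at level $\varepsilon$* is any problem $\pi_1$ with $\delta(\pi_1,\pi)\le\varepsilon$; its coefficients need not be continuous. A *method* is an arbitrary mapping that assigns an answer to each pair $(\pi_1,\varepsilon)$. Statements about the answers at $\pi$ refer to $\varepsilon\downarrow0$, and are meant uniformly over the observations of $\pi$. The constants, and how small $\varepsilon$ has to be, may depend on $\pi$. This is unavoidable, since $\vartheta$ is discontinuous.

Section 3 deals with an arbitrary index set. For a $\sigma$-compact set of bounded coefficient functions containing zero, Theorem 3.2 shows that a convergent method exists exactly when the Farkas lemma holds with a common modulus. An explicit scheme is then such a method.

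Section 4 contains the central result, Theorem 4.1. When $T$ is a cube and the coefficients range over a quasianalytic class, the whole parameter space, ill-posed problems included, is a countable union of compact pieces. On each piece the status is constant, and $\vartheta$ and $x^*$, where finite or defined, are Lipschitz in some $C^k$ distance.

Section 5 derives a dichotomy for Denjoy–Carleman classes on a cube. In the quasianalytic case, one method eventually identifies the status of every problem and attains the error $O(\varepsilon^\theta)$ for all $\theta<1$ (Theorem 5.1). Thus ill-posedness costs nothing in the exponent of convergence. In the other case no method converges on all the solvable problems if $n\ge2$. If $n\ge3$, neither does any deterministic algorithm that evaluates the data and solves the lower-level problem exactly (Theorem 5.2). Table 5.1 collects these results, and section 6 shows that the rate for analytic data is sharp in form.

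## 2. Preliminaries

The Euclidean norm is $\|\cdot\|$, and $c=0_n$ is allowed. A set is *$\sigma$-compact* if it is a countable union of compact sets. In a $\sigma$-compact metric space these are just the countable unions of closed sets, so they are preserved by finite intersections and continuous preimages.

For a family $\phi=(\phi_t)$ in $\mathbb R^p$, let $K(\phi)$ be the closed convex cone it generates. Thus $h\in K(\phi)$ if and only if $h'z\ge0$ whenever $\phi_t'z\ge 0$ for all $t$. Let $\phi^\pi$ consist of the vectors $(a_t,b_t)$ and the vector $(0_n,-1)$. We use two forms of the Farkas lemma [6, Chap. 3]:

- $\sigma$ is inconsistent if and only if $(0_n,1)\in K(\phi^\pi)$;
- if $\sigma$ is consistent, $a'x\ge b$ holds on $F$ if and only if $(a,b)\in K(\phi^\pi)$.

A *weight* is a sequence $1=M_0\le M_1\le\cdots$ with $M_k^2\le M_{k-1}M_{k+1}$. For $T=[0,1]^d$ and $j\ge1$, let $V_j$ be the set of restrictions to $T$ of smooth functions satisfying

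$$|\partial^\beta f|\le j^{|\beta|+1}\,|\beta|!\,M_{|\beta|}\quad\text{on }(-1/j,\,1+1/j)^d,\ \text{ for all }\beta .$$

The *Denjoy–Carleman class* of $M$ is $C^M:=\bigcup_jV_j$. It is *quasianalytic* if

$$\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty .$$

The weight $M\equiv1$ gives the real analytic functions, which belong to every $C^M$. The Gevrey weights $M_k=(k!)^s$, $s>0$, give classes that are not quasianalytic.

Let $\Pi_M$ be the set of problems in $\mathbb R^n$, indexed by $T$, whose coefficient functions lie in $C^M$. Let $X_j$ consist of those with coefficient functions in $V_j$ and $\|c\|_\infty\le j$. The distance $\delta_k$ is defined like $\delta$, with the norm of $C^k(T)$ in place of the uniform norm. By the Arzelà–Ascoli theorem, $X_j$ is compact for every $\delta_k$. Hence all these distances give $X_j$ the same topology.

If $C^M$ is quasianalytic, its members, extended to slightly larger cubes, are definable in a polynomially bounded o-minimal expansion of the real field [15]. We use this theorem through the following standard consequences; see [4] for (O1)–(O5) and [14] for (O6).

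- **(O1)** Sets and functions described by first-order formulas in terms of definable ones are definable.
- **(O2)** A definable $g:(0,1)\to\mathbb R$ either vanishes for all small $s$, or satisfies $g(s)\sim\gamma s^\rho$ as $s\downarrow0$, with $\gamma\neq0$ and $\rho\in\mathbb R$.
- **(O3)** If $f,g$ are continuous and definable on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^N\le C|f|$ for some positive integer $N$ and constant $C$.
- **(O4)** A definable $C^1$ function on an open set has finitely many critical values.
- **(O5)** If $A\subset(0,1]\times\mathbb R$ is definable and has finite vertical sections, then $(0,w)\in\operatorname{cl}A$ for only finitely many $w$.
- **(O6)** A definable $C^\infty$ function that vanishes at a point, together with all its derivatives, vanishes near that point.

The next lemma is a case of Vinokurov's necessary condition for regularizability [19].

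LEMMA 2.1. *Let $A$ be a subset of a metric space $\Omega$. Suppose that a rule $D$ has the following property: for each $y\in\Omega$ and all small $\varepsilon$, one has $D(y_1,\varepsilon)=1_A(y)$ whenever $\operatorname{dist}(y_1,y)\le\varepsilon$. Then $A$ is a countable union of closed sets.*

*Proof.* Let $A_j$ be the set of $y$ such that $D(y_1,\varepsilon)=1$ whenever $\operatorname{dist}(y_1,y)\le\varepsilon\le1/j$. Clearly $A\subset\bigcup_jA_j$. If $y\in\operatorname{cl}A_j$ and $\varepsilon\le1/j$, then $y$ is within $\varepsilon$ of a point of $A_j$, so $D(y,\varepsilon)=1$. Hence $y\in A$, and $A=\bigcup_j\operatorname{cl}A_j$. □

## 3. Farkas moduli and regularization

In this section $T$ is arbitrary. For a family $\phi$ in $\mathbb R^p$, a vector $h$, and $\varepsilon\ge0$, put

$$e(\phi,h,\varepsilon):=\max\{-h'z\mid \|z\|_1\le1,\ \phi_t'z\ge-\varepsilon\text{ for all }t\}.$$

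This number is nonnegative and nondecreasing in $\varepsilon$. Replacing $z$ by $z/2$ gives $e(\phi,h,2\varepsilon)\le2e(\phi,h,\varepsilon)$. By compactness of the unit ball, $e$ is jointly upper semicontinuous, families being compared in the uniform distance. Finally, $e(\phi,h,0)=0$ if and only if $h\in K(\phi)$.

Given a *radius* $R=R(\varepsilon)\ge1$ and an observation $\pi_1$, define

$$G:=\{x\mid \|x\|_1\le R-1,\ (a^1_t)'x\ge b^1_t-\varepsilon R,\ t\in T\},\qquad \hat v:=\inf_{x\in G}(c^1)'x. \tag{3.1}$$

If $G\ne\emptyset$, let $\hat x$ be the point of least Euclidean norm in $\{x\in G\mid (c^1)'x\le\hat v+1/R\}$.

LEMMA 3.1. *Let $\pi$ be any problem. Assume that $R\to\infty$ and that $R^2(\varepsilon+e(\phi^\pi,h,\varepsilon))\to0$ for every $h\in K(\phi^\pi)$. Then*

i. *for small $\varepsilon$, $G\neq\emptyset$ if and only if $\pi$ is consistent;*

ii. *$\hat v\to v$ in $[-\infty,+\infty]$;*

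iii. *if $\pi$ is solvable, then $\hat x\to x^*(\pi)$ and, for small $\varepsilon$, $|\hat v-v|\le R\,(\varepsilon+2e(\phi^\pi,(c,v),\varepsilon))$.*

*Proof.* Each point of $F$ belongs to $G$ for small $\varepsilon$. Conversely, each $x\in G$ satisfies $a_t'x-b_t\ge-2\varepsilon R$ for all $t$. Taking $z=(x,-1)/R$ in the definition of $e$, we get

$$b-a'x\le 2R\,e(\phi^\pi,(a,b),\varepsilon)\qquad\text{for all }x\in G\text{ and all }(a,b). \tag{3.2}$$

If $\pi$ is inconsistent, (3.2) with $(a,b)=(0_n,1)$ forces $G=\emptyset$ for small $\varepsilon$. This proves i, and ii for such problems.

Let $\pi$ be consistent. Since $|(c^1-c)'x|\le\varepsilon R$ on $G$, we have $\limsup\hat v\le v$. If $v$ is finite, then $(c,v)\in K(\phi^\pi)$. Writing $e$ for $e(\phi^\pi,(c,v),\varepsilon)$, (3.2) gives $\hat v\ge v-R(\varepsilon+2e)$. This proves ii.

If $\pi$ is solvable and $x^*=x^*(\pi)$, then for small $\varepsilon$

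$$\hat v\le(c^1)'x^*\le v+\varepsilon R\le\hat v+2R(\varepsilon+e)\le\hat v+1/R .$$

The error bound follows, and so does $\|\hat x\|\le\|x^*\|$. Every cluster point of $\hat x$ is feasible and optimal for $\pi$, with norm at most $\|x^*\|$. It therefore equals $x^*$. □

Now let $V$ be a set of bounded functions on $T$. A *$V$-family* is a family $(\phi_t)_{t\in T\cup J}$ in some $\mathbb R^p$, where $J$ is a finite set of additional indices and the coordinate functions on $T$ belong to $V$. A *$V$-problem* is a problem, in any number of variables, whose coefficients form a $V$-family. In other words, finitely many ordinary constraints are allowed.

A *Farkas modulus* for $V$ is a function $\omega(\varepsilon)\ge\varepsilon$, tending to $0$ with $\varepsilon$, such that $e(\phi,h,\varepsilon)=O(\omega(\varepsilon))$ for every $V$-family $\phi$ and every $h\in K(\phi)$.

THEOREM 3.2. *If $V$ is $\sigma$-compact in the uniform norm and $0\in V$, the following statements are equivalent:*

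i. *Some method converges to the optimal value of every solvable $V$-problem.*

ii. *Some method yields, for every solvable $V$-problem, points whose distance to $F^*$ tends to zero.*

iii. *Some method decides, for every $V$-problem and all small $\varepsilon$, whether it is consistent.*

iv. *For each $p$ and $J$, the set $Q$ of pairs $(\phi,h)$, with $\phi$ a $V$-family and $h\in K(\phi)$, is $\sigma$-compact.*

v. *$V$ has a Farkas modulus.*

vi. *There is a radius for which the conclusions of Lemma 3.1 hold for every $V$-problem.*

*Proof.* Associate with $(\phi,h)$ the solvable $V$-problem

$$\text{Inf }\{s\mid \phi_t'z\ge0\text{ for all }t,\ \ s\ge h'z,\ \ s\ge-1\}.$$

Its value is $0$ if $h\in K(\phi)$, and $-1$ otherwise. Likewise, the system $\{\phi_t'z\ge0\text{ for all }t,\ -h'z\ge1\}$ is inconsistent exactly when $h\in K(\phi)$. Both constructions preserve distances. So each of i, ii, and iii provides a rule for $Q$ as in Lemma 2.1; in case ii, one reads the coordinate $s$. Since the space of all pairs $(\phi,h)$ is $\sigma$-compact, iv follows.

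Assume iv. Write the union of the sets $Q$, over all $p$ and all cardinalities of $J$, as the union of nonempty compact sets $Q_1,Q_2,\dots$. By upper semicontinuity, $\omega_l(\varepsilon):=\max_{Q_l}e(\cdot,\cdot,\varepsilon)$ tends to zero with $\varepsilon$. Then $\omega:=\varepsilon+\sum_l2^{-l}\min\{1,\omega_l\}$ is a Farkas modulus.

If v holds, Lemma 3.1 applies with $R=1+\omega^{-1/3}$. Finally, vi implies i, ii, and iii. □

COROLLARY 3.3. *If $T=[0,1]^d$ and $V=C^M$ is quasianalytic, all these statements hold, and $R=1+|\log\varepsilon|$ is a radius as in* vi*.*

*Proof.* For $h\in K(\phi)$, the function $e(\phi,h,\cdot)$ is definable and tends to zero. By (O2) it is $O(\varepsilon^\theta)$ for some $\theta>0$, so Lemma 3.1 applies. □

The scheme (3.1) combines the classical residual and quasi-solution methods (cf. [18]). Hölder error bounds of the kind used in Corollary 3.3 are known for polynomial semi-infinite systems [13]. The point of Theorem 3.2 is the converse: if (3.1) fails for every radius, then every method fails.

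## 4. Optimal value function and normal solution

Throughout this section, $T=[0,1]^d$ and $C^M$ is quasianalytic.

THEOREM 4.1. *The space $\Pi_M$ is the union of compact sets $P_1,P_2,\dots$, each contained in some $X_j$, with the following properties:*

i. *All the problems in $P_l$ have the same status.*

ii. *If they are bounded, there are $k$ and $C$, depending on $l$, such that*
$$|\vartheta(\pi)-\vartheta(\tilde\pi)|\le C\,\delta_k(\pi,\tilde\pi)\qquad\text{for all }\pi,\tilde\pi\in P_l .$$

iii. *If they are solvable, the same inequality holds for $\|x^*(\pi)-x^*(\tilde\pi)\|$.*

The idea is to show that the optimal value, however degenerate the problem, is a coordinate of a nonsingular solution of a finite system of equations, taken from a countable list that does not depend on the problem. We first describe this list.

Let $\tau:T\to T$ apply the polynomial $3r^2-2r^3$ to each coordinate $r$. This polynomial maps $[0,1]$ onto itself, and its derivative vanishes at $0$ and $1$. Put $\hat a(\cdot):=a_{\tau(\cdot)}$ and $\hat b(\cdot):=b_{\tau(\cdot)}$. We shall use the variable

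$$y=(s,w,\zeta,u,\tilde\zeta,\tilde u)\in Y:=[0,1]\times\mathbb R\times(\mathbb R^{2n}\times T^n)^2\subset\mathbb R^m,$$

so that $y_1=s$, $y_2=w$, $u=(u^1,\dots,u^n)$, and $\tilde u=(\tilde u^1,\dots,\tilde u^n)$.

A *term* is a formal polynomial, with rational coefficients, in the coordinates of $y$ and $c$ and in the partial derivatives, of any order $\ge0$, of $\hat a$ and $\hat b$ at the points $u^l$ and $\tilde u^l$. The terms form a countable ring, closed under differentiation with respect to $y$. For $\pi\in\Pi_M$, a term $f$ defines a smooth definable function $f^\pi$ on a neighborhood of $Y$, once extensions of the coefficients have been fixed. Its values and derivatives on $Y$ do not depend on those extensions.

We call $w^0\in\mathbb R$ *regular for $\pi$* if there are an $m$-tuple of terms $f=(f_1,\dots,f_m)$ and a point $y\in Y$ with

$$f^\pi(y)=0_m,\qquad\det Df^\pi(y)\ne0,\qquad y_2=w^0 .$$

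LEMMA 4.2. *Let $\pi\in\Pi_M$, and let $w^0$ be either its optimal value, assumed finite, or a coordinate of its normal solution. There is a term $g$ such that the set*
$$E:=\{y\in Y\mid y_1>0,\ g^\pi(y)=0\}$$
*has the following properties:*

i. *For each fixed $y_1$, the coordinate $y_2$ takes finitely many values on $E$.*

ii. *Some $y^0\in\operatorname{cl}E$ satisfies $y^0_1=0$ and $y^0_2=w^0$.*

*Proof.* For $p\in\mathbb R^n$, $s>0$, and $\eta\ge0$, let $W(p,s,\eta)$ and $x(p,s,\eta)$ be the optimal value and the unique solution of

$$\text{Inf }\{p'x+s\|x\|^2\mid a_t'x\ge b_t-\eta,\ t\in T\}. \tag{4.1}$$

For fixed $s$, both are continuous at $(p,\eta)=(c,0)$. Indeed, the points of $F$ are always feasible, so the solutions stay bounded and their cluster points solve the limit problem. As $s\downarrow0$, we have $W(c,s,0)\to v$. If $\pi$ is solvable, then also $x(c,s,0)\to x^*(\pi)$, because $\|x(c,s,0)\|\le\|x^*(\pi)\|$ and all cluster points are optimal for $\pi$.

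If $w^0=v$, put $\gamma(s,\eta):=W(c,s,\eta)$ and $i:=1$. If $w^0=x_i^*(\pi)$, put

$$\gamma(s,\eta):=\eta^{-1}\big(W(c+\eta e_i,s,\eta)-W(c,s,\eta)\big),$$

where $e_i$ is the $i$th unit vector. This quotient lies between $x_i(c+\eta e_i,s,\eta)$ and $x_i(c,s,\eta)$. In both cases $\gamma(s,0):=\lim_{\eta\downarrow0}\gamma(s,\eta)$ exists, and it tends to $w^0$ as $s\downarrow 0$. The function

$$s\mapsto\sup\{\eta_0\le1\mid |\gamma(s,\eta)-\gamma(s,0)|\le s\text{ for }0<\eta<\eta_0\}$$

is positive and definable. By (O2) it exceeds $s^N$ for small $s$, where $N$ is some positive integer. Hence $\gamma(s,s^N)\to w^0$.

Consider now

$$\Lambda_{p,s}(x,\mu,u):=p'x+s\|x\|^2-\sum_{l=1}^n\mu_l^2\big(\hat a(u^l)'x-\hat b(u^l)+s^N\big).$$

We claim that $W(p,s,s^N)$ is a critical value of $\Lambda_{p,s}$, attained with $u\in T^n$. For $\eta=s^N$, problem (4.1) satisfies the Slater condition. By the Karush–Kuhn–Tucker theorem [8], its solution $x$ satisfies $p+2sx=\sum_{l=1}^n\mu_l^2\hat a(u^l)$ for some $\mu\in\mathbb R^n$ and $u\in T^n$, where the index $\tau(u^l)$ is active if $\mu_l\neq0$. So the derivatives of $\Lambda_{p,s}$ in $x$ and $\mu$ vanish, and its value is $W(p,s,s^N)$. If $\mu_l\ne0$, then $u^l$ minimizes $\hat a(\cdot)'x-\hat b(\cdot)$ over $T$. The partial derivative in a coordinate of $u^l$ lying in $(0,1)$ vanishes by minimality. In a coordinate equal to $0$ or $1$, it vanishes by the choice of $\tau$. This proves the claim.

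For $p=c$ and for $p=c+s^Ne_i$, the infimum of $\|(x,\mu)\|$ over the critical points with value $W(p,s,s^N)$ is a definable function of $s$. By (O2), there is a positive integer $L$ such that, for small $s$, these critical points can be chosen with $\|(x,\mu)\|\le s^{-L}$. Write the equations

$$(\nabla\Lambda_{c,s})(s^{-L}\zeta,u)=0,\qquad(\nabla\Lambda_{c+s^Ne_i,s})(s^{-L}\tilde\zeta,\tilde u)=0,$$

and add, according to the case, one of

$$w=\Lambda_{c,s}(s^{-L}\zeta,u),\qquad s^Nw=\Lambda_{c+s^Ne_i,s}(s^{-L}\tilde\zeta,\tilde u)-\Lambda_{c,s}(s^{-L}\zeta,u).$$

After multiplication by $s^{3L}$, each scalar equation states that a term vanishes. Let $g$ be the sum of the squares of these terms.

Property i follows from (O4). For small $s$, the set $E$ contains a point with $y_1=s$, $y_2=\gamma(s,s^N)$, and $\|\zeta\|,\|\tilde\zeta\|\le1$. Any cluster point of these points, as $s\downarrow0$, gives ii. □

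LEMMA 4.3. *The number $w^0$ in Lemma 4.2 is regular for $\pi$.*

*Proof.* We omit the superscript $\pi$. Let $I$ be the set of terms vanishing at $y^0$. Choose $f_1,\dots,f_r\in I$ with linearly independent gradients at $y^0$, with $r$ as large as possible. Since $y_1\in I$, we have $r\ge1$. If $r=m$ there is nothing more to prove, so let $r<m$.

Choose $r$ coordinates $y_H$ for which $\Delta:=\det\partial(f_1,\dots,f_r)/\partial y_H$ does not vanish at $y^0$, and call the other coordinates *free*. Near $y^0$, the set $S:=\{f_1=\dots=f_r=0\}$ has a smooth definable parametrization $\chi$ by the free coordinates.

*Step 1. Every term has constant sign (positive, negative, or zero) on a neighborhood of $y^0$ in $S$.*

Only the terms $f\in I$ require an argument. For a free coordinate $y_j$, implicit differentiation gives

$$\partial_j(f\circ\chi)=(D_jf/\Delta)\circ\chi,\qquad D_jf:=\det\frac{\partial(f_1,\dots,f_r,f)}{\partial(y_H,y_j)} .$$

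Here $D_jf$ is a term, and it belongs to $I$ by the maximality of $r$. Suppose that all the functions $f\circ\chi$, $f\in I$, have vanishing derivatives up to order $k$ at the point corresponding to $y^0$. The formula then shows the same up to order $k+1$. By induction and (O6), $f\circ\chi$ vanishes near that point.

In particular, near $y^0$ the set $S$ lies in $Y$ and in the hyperplane $y_1=0$.

*Step 2. Near $y^0$, the set $S$ lies in $\operatorname{cl}E$.*

On $Y$, the function $z_1\operatorname{dist}(z,E)$ vanishes wherever $g(z)$ does. By (O3),

$$\big(z_1\operatorname{dist}(z,E)\big)^N\le C|g(z)|\qquad\text{for }z\in Y,\ \|z-y^0\|\le1, \tag{4.2}$$

for some $N$ and $C$. The definable function $\rho\mapsto\sup\{z_1\mid z\in E,\ \|z-y^0\|\le\rho\}$ is positive. By (O2), there is a positive integer $L$ such that $E$ has points $z\ne y^0$, arbitrarily close to $y^0$, with $z_1\ge\|z-y^0\|^L$.

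Put $k:=NL+1$, and let $g_y$ be the Taylor polynomial of $g$ at $y$, of degree $k$. Consider the following property of $y$:

$(\Psi)$  $y\in Y$, and there are points $z\in Y\setminus\{y\}$, arbitrarily close to $y$, with $z_1\ge\|z-y\|^L$ and $|g_y(z)|\le\|z-y\|^k$.

It holds at $y^0$, because $g=0$ on $E$ and $g_{y^0}(z)-g(z)=O(\|z-y^0\|^{k+1})$. Moreover, $(\Psi)$ is a first-order formula over the ordered field $\mathbb R$, with rational coefficients, in $y$ and the numbers $\partial^\beta g(y)$, $|\beta|\le k$. By the Tarski–Seidenberg theorem, its truth depends only on the signs of finitely many terms at $y$. Step 1 now shows that it holds at every $y\in S$ near $y^0$.

Fix such a $y$. The points $z$ supplied by $(\Psi)$ satisfy $|g(z)|\le2\|z-y\|^k$ when they are close enough to $y$. Then (4.2) yields $\operatorname{dist}(z,E)^N\le2C\|z-y\|$. Letting $z\to y$, we obtain $y\in\operatorname{cl}E$.

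*Step 3. Conclusion.*

Apply (O5) to the projection of $E$ on the first two coordinates. By Steps 1 and 2, $y_2$ takes finitely many values on $S$ near $y^0$. Being continuous, it equals $w^0$ on a neighborhood of $y^0$ in $S$. Choose a point $y\in Y$ of this neighborhood with $\Delta(y)\ne0$ and with rational free coordinates $q_j$. Adding the terms $y_j-q_j$ to $f_1,\dots,f_r$, we get $m$ terms vanishing at $y$, with Jacobian determinant $\pm\Delta(y)$. □

LEMMA 4.4. *The set $\{(\pi,w)\in\Pi_M\times\mathbb R\mid w\text{ is regular for }\pi\}$ is a countable union of compact sets, each being the graph of a function that is Lipschitz with respect to some $\delta_k$.*

*Proof.* For an $m$-tuple of terms $f$ and an integer $j\ge1$, consider the compact set

$$Z:=\{(\pi,y)\in X_j\times Y\mid \|y\|\le j,\ f^\pi(y)=0_m,\ |\det Df^\pi(y)|\ge1/j\}.$$

There are countably many such sets, and their images under $(\pi,y)\mapsto(\pi,y_2)$ make up the set in the statement.

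Let $k$ be the highest order of a derivative occurring in $f$. For $\pi,\tilde\pi\in X_j$ and $y\in Y$ with $\|y\|\le j$, we have $f^{\tilde\pi}(y)-f^\pi(y)=O(\delta_k(\pi,\tilde\pi))$, and the first and second derivatives of $f^\pi$ are bounded, all uniformly. Since $Y$ is convex, Taylor's formula gives, for $(\pi,y),(\tilde\pi,\tilde y)\in Z$,

$$0_m=f^{\tilde\pi}(\tilde y)-f^\pi(y)=Df^\pi(y)(\tilde y-y)+O\big(\|\tilde y-y\|^2+\delta_k(\pi,\tilde\pi)\big).$$

The inverse Jacobians are bounded on $Z$. Hence $\|\tilde y-y\|\le C(\|\tilde y-y\|^2+\delta_k(\pi,\tilde\pi))$ for a constant $C>0$. Cover $Z$ by finitely many compact subsets on which $y$ varies by at most $1/(2C)$. On each of them, $\|\tilde y-y\|\le2C\delta_k(\pi,\tilde\pi)$. □

A problem has many regular numbers. The next lemma is what allows the correct one to be selected on compact pieces.

LEMMA 4.5. *Within $\Pi_M$, the following sets are $\sigma$-compact: the set of inconsistent problems, the set of unbounded problems, the graph of $\vartheta$ over the bounded unsolvable problems, and the graph of $x^*$ over the solvable problems.*

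*Proof.* By Corollary 3.3, statement iv of Theorem 3.2 holds. So a condition $h\in K(\phi)$, where $\phi$ is a $C^M$-family and $(\phi,h)$ depends continuously on a point of a $\sigma$-compact space, defines a $\sigma$-compact set. This settles the inconsistent problems.

If $\pi$ is unbounded, apply (O2) to the least norm of a point $x\in F$ with $c'x\le-1/s$. We see that $\pi$ is unbounded if and only if, for some integer $N$,

$$\text{for every integer }r\ge2\text{ there is }x\in F\text{ with }\|x\|\le r^N\text{ and }c'x\le-r .$$

For fixed $N$ this is a closed condition on $\pi$.

Similarly, $\vartheta(\pi)=w\in\mathbb R$ if and only if $(c,w)\in K(\phi^\pi)$ and, for some $N$, the displayed condition holds with $c'x\le w+1/r$ in place of $c'x\le-r$. In that case $\pi$ is unsolvable if and only if $\sigma\cup\{-c'x\ge-w\}$ is inconsistent. Each of these conditions defines a $\sigma$-compact set of pairs $(\pi,w)$.

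Finally, $z=x^*(\pi)$ if and only if $z\in F$, $(c,c'z)\in K(\phi^\pi)$, and $z'x\ge\|z\|^2$ holds on the solution set of $\sigma\cup\{-c'x\ge-c'z\}$. The first condition is closed, and the other two have the form $h\in K(\phi)$. □

*Proof of Theorem 4.1.* Lemma 4.5 provides the pieces for the inconsistent and the unbounded problems.

By Lemmas 4.3 and 4.4, the graph of $\vartheta$ over the bounded unsolvable problems is covered by countably many compact Lipschitz graphs. By Lemma 4.5, its intersection with each of them is a countable union of compact sets. The projections of these sets on $\Pi_M$ are compact, and $\vartheta$ is Lipschitz on each one with respect to some $\delta_k$.

The same argument applies to the graph of $x^*$, taking one Lipschitz graph for each coordinate. On the resulting pieces $\vartheta=c'x^*$ is Lipschitz too. It remains to intersect all the pieces with the sets $X_j$. □

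Theorem 4.1 is a counterpart of [2, Thm. 4.2(iii)] that covers the entire parameter space. The reduction of a semi-infinite problem to a nonsingular finite system is classical under nondegeneracy assumptions [8]; Lemma 4.3 needs none. Step 1 of its proof follows an argument of Wilkie [20] (see also [10]). Step 2 adapts Gabrielov's description of closures by Taylor polynomials [5]. We have given both in full because rational coefficients, and hence countability, are essential here.

## 5. Recovery from approximate data

In this section $T=[0,1]^d$.

THEOREM 5.1. *Let $C^M$ be quasianalytic. There is one method, depending only on $M$, $n$, and $d$, with the following properties at every $\pi\in\Pi_M$:*

i. *For all small $\varepsilon$, it returns the status of $\pi$.*

ii. *It returns $\vartheta(\pi)$, if finite, and $x^*(\pi)$, if $\pi$ is solvable, with error $O(\varepsilon^\theta)$ for every $\theta<1$.*

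iii. *If $M\equiv1$, these errors are $O(\varepsilon|\log\varepsilon|^{k_\pi})$, where $k_\pi$ depends on $\pi$.*

*Proof.* Given $(\pi_1,\varepsilon)$, take the first piece of Theorem 4.1 that contains a problem $\tilde\pi$ with $\delta(\tilde\pi,\pi_1)\le\varepsilon$. Return the status, optimal value, and normal solution of one such $\tilde\pi$. If there is no such piece, answer arbitrarily.

Let $P\subset X_j$ be the first piece containing $\pi$. The union of the preceding pieces is compact and misses $\pi$, so its distance to $\pi$ exceeds $2\varepsilon$ for small $\varepsilon$. The method then selects $\tilde\pi\in P$, with $\delta(\tilde\pi,\pi)\le2\varepsilon$. This proves i, and bounds the errors by $C\delta_k(\tilde\pi,\pi)$.

Let $f$ be the difference of two corresponding coefficient functions of $\tilde\pi$ and $\pi$. Fix $t\in T$, an integer $q>k$, and a subcube of $T$, of side $h\le1$, containing $t$. On this subcube, $f$ differs from its Taylor polynomial of degree $q-1$ at $t$ by at most $2j(djh)^qM_q$. By Markov's inequality, each partial differentiation multiplies the uniform norm of that polynomial on the subcube by at most $2q^2/h$. Therefore

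$$\delta_k(\tilde\pi,\pi)\le(2q^2/h)^k\big(2\varepsilon+2j(djh)^qM_q\big).$$

For fixed $q$, the choice $h=\varepsilon^{1/q}$ gives $O(\varepsilon^{1-k/q})$. Since $q$ is arbitrary, ii follows. If $M\equiv1$, the choices $h=1/(3dj)$ and $q=\lceil|\log\varepsilon|\rceil$ give $O(\varepsilon|\log\varepsilon|^{2k})$. □

This theorem measures the information contained in the data; we do not claim that its method is practical. The explicit scheme (3.1), with $R=1+|\log\varepsilon|$, converges on the same problems without knowledge of $M$, but we do not obtain these rates for it.

For the converse we also consider error-free information. An *exact algorithm* knows $c$ and makes a sequence of queries, each determined by the preceding answers. After each answer it produces an estimate. There are two kinds of queries:

- an index $t$, answered by the values of the coefficient functions and all their derivatives at $t$;
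- a point $x$, answered by $\max_{t\in T}(b_t-a_t'x)$ and the set of all maximizers.

This model covers the usual deterministic discretization, exchange, and cutting-plane methods.

THEOREM 5.2. *Assume that $C^M$ is not quasianalytic.*

i. *If $n\ge2$, no method converges to the optimal value of every solvable $\pi\in\Pi_M$. No method yields, for all these problems, points whose distance to $F^*$ tends to zero. No method decides consistency, for all small $\varepsilon$, at every $\pi\in\Pi_M$.*

ii. *If $n\ge3$, no exact algorithm performs either of the first two tasks.*

*Proof.* We first recall how to obtain bump functions. Let $\lambda_0\ge\lambda_1\ge\cdots>0$ be summable. By [9, Thm. 1.3.5], there is a smooth $\psi\ge0$, with integral $1$ and support in $[0,\sum\lambda_i]$, such that $|\psi^{(k)}|\le2^k/(\lambda_0\cdots\lambda_k)$. Take $\lambda_0=\eta$ and $\lambda_i=\min\{\eta,\,2M_{i-1}/(iM_i)\}$. Then $|\psi^{(k)}|\le C_\eta\, k!M_k$, and $\sum\lambda_i\to0$ as $\eta\downarrow0$. Translating and multiplying by constants, we obtain nonzero functions $\psi_l\ge0$, $l\ge1$, supported in $(2^{-l},2^{1-l})$, with

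$$|\psi_l^{(k)}|\le2^{-l}\,l^{-1}\,k!\,M_k\qquad\text{for all }k .$$

For $\alpha\in\{0,1\}^{\mathbb N}$ and $\xi\in[0,1]$, list the constraints $x_1\ge-1$, $x_2\ge0$, and then, for $r=1,2,\dots$,

$$\alpha_r(rx_1+x_2)\ge0,\qquad rx_3\ge\lfloor r\xi\rfloor,\qquad-rx_3\ge-\lfloor r\xi\rfloor-1 .$$

The constraints on $x_3$, which together say that $x_3=\xi$, are omitted if $n=2$. Let $\kappa^l\in\mathbb R^{n+1}$ be the coefficient vector of the $l$th constraint. It satisfies $\|\kappa^l\|_\infty\le l$, takes finitely many values as $(\alpha,\xi)$ varies, and depends on at most one $\alpha_r$. Let $\pi(\alpha,\xi)$ have objective $x_1$ and coefficients

$$(a_t,b_t):=\sum_{l\ge1}\psi_l(t_1)\,\kappa^l .$$

This problem belongs to $\Pi_M$, depends continuously on $\alpha$, and has the same feasible set as the list.

Let $A$ be the set of sequences $\alpha$ with infinitely many ones. If $\alpha\notin A$, the optimal value is $-1$, attained with $x_2$ large. If $\alpha\in A$, then every feasible point satisfies $x_1\ge-x_2/r$ for infinitely many $r$. So the optimal value is $0$, attained with $x_1=x_2=0$. All these problems are therefore solvable.

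The set $A$ is not a countable union of closed sets. Indeed, its complement is countable and dense, so such closed sets would be nowhere dense and $\{0,1\}^{\mathbb N}$ would be meager in itself.

i. Fix $\xi$. A method of either of the first two kinds decides, for small $\varepsilon$, whether the optimal value is $0$ or $-1$. Apply Lemma 2.1 to the family $\{\pi(\alpha,\xi)\}$ and take preimages. It follows that $A$ is a countable union of closed sets, a contradiction. For consistency, put $-x_1\ge1$ at the head of the list. The resulting problem is inconsistent exactly when $\alpha\in A$.

ii. The answer to an index query depends on at most one $\kappa^l$. Suppose that a queried point $x$ is infeasible, with maximal violation $\gamma>0$. On the support of $\psi_l$ the violation is at most $2^{-l}(1+\|x\|_1)$, which is less than $\gamma$ for all $l$ beyond some $l_0$. So every problem of the family with the same $\kappa^1,\dots,\kappa^{l_0}$ gives the same answer.

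Thus each query has only countably many possible answers that do not report a feasible point. For a given algorithm, there are only countably many finite histories without such a report, and only countably many points are queried after them. Choose $\xi$ different from the third coordinates of all these points.

By induction, the algorithm never queries a feasible point of $\pi(\alpha,\xi)$, whatever $\alpha$ is. Hence its $r$th estimate $v_r$ of the optimal value (for the second task, the first coordinate of its $r$th point) is a locally constant function of $\alpha$. Convergence would give

$$A=\bigcup_j\bigcap_{r\ge j}\{\alpha\mid v_r(\alpha)\ge-1/2\},$$

again a countable union of closed sets. □

In the quasianalytic case a convergent exact algorithm does exist. Sample the coefficients on a grid of mesh $1/r$, and extend them by taking the nearest grid point. For large $r$, this is an observation at level $r^{-1/2}$. Corollary 3.3 applies, and (3.1) reduces to an ordinary linear program followed by a quadratic one.

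COROLLARY 5.3. *Let $n\ge2$. Some method converges to the optimal value of every solvable problem in $\Pi_M$ if and only if $C^M$ is quasianalytic. In that case some method does so with error $O(\varepsilon^\theta)$ for every $\theta<1$.*

TABLE 5.1. *Recovery of the optimal value of all the solvable problems in $\Pi_M$.*

| Class $C^M$ | Error attainable from approximate data | Convergent exact algorithm |
|---|---|---|
| Analytic | $O(\varepsilon\lvert\log\varepsilon\rvert^{k_\pi})$, but no fixed exponent | Exists |
| Quasianalytic | $O(\varepsilon^\theta)$ for all $\theta<1$, but not $O(\varepsilon)$ | Exists |
| Not quasianalytic | No convergence if $n\ge2$ | None if $n\ge3$ |

The idea of restoring stability by identifying the stratum of an ill-posed problem is due to Kahan [11] and was developed by Zeng [21], for finite-dimensional data. Selecting the first compatible piece is Gold's identification by enumeration [7]. Continuity of the optimal value of singular semidefinite programs under restricted perturbations is studied in [16]. The impossibility results in [1] concern reaching a prescribed accuracy in ordinary linear programming, where convergent methods do exist. Theorem 5.2 excludes convergence itself.

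## 6. Examples

The first example lies in the worst cell of [2, Table 5.1]. The second one proves the negative entries in the first two rows of our Table 5.1.

EXAMPLE 6.1. *An ill-posed problem covered by Theorem 5.1.*

$$\pi:\quad\text{Inf }\{x_1\mid tx_1+t^2x_2\ge-t^3,\ t\in[0,1]\}.$$

Dividing by $t$ and letting $t\downarrow0$, we find $v=0$ and $F^*=\{0\}\times\mathbb R_+\neq F$. The index $t=0$ precludes the Slater condition. Every finite subsystem gives an unbounded problem, as one sees by taking $x_2$ large. Nevertheless the data are analytic, so $v$ and $x^*(\pi)=0_2$ are recovered at the rate in Theorem 5.1(iii).

EXAMPLE 6.2. *For no fixed $k\ge0$ does a method have error $O(\varepsilon|\log\varepsilon|^k)$ at the optimal value of every solvable analytic problem.*

We may assume that $k$ is an integer. We take $n=d=1$; dummy variables and indices give the general case. Consider the Banach space of power series $\psi=\sum\psi_it^i$ with norm $\sum|\psi_i|2^i$. For $\psi$ in its closed unit ball, let

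$$\pi_\psi:\quad\text{Inf }\{x\mid t^{k+1}x\ge t^{k+1}(\psi(t)-t),\ t\in[0,1]\}.$$

Since $|\psi'|\le1/2$ on $[0,1]$, this problem is solvable, with optimal value $\psi(0)$.

Suppose that a method has the stated error. Let $A_j$ be the set of $\psi$ for which its error at $\pi_\psi$ is at most $j\varepsilon|\log\varepsilon|^k$ for all $\varepsilon\le1/j$. Two problems at distance less than $\varepsilon$ have a common observation. Hence

$$|\psi(0)-\tilde\psi(0)|\le2j\varepsilon|\log\varepsilon|^k\qquad\text{if }\ \psi,\tilde\psi\in\operatorname{cl}A_j\ \text{ and }\ \delta(\pi_\psi,\pi_{\tilde\psi})<\varepsilon\le1/j .$$

By Baire's theorem, some $\operatorname{cl}A_j$ contains a closed ball, with center $\psi$ and radius $\rho>0$. It therefore contains $\tilde\psi:=\psi+\rho\,3^{-r}(1-t)^r$ for every $r$. Moreover,

$$\delta(\pi_\psi,\pi_{\tilde\psi})=\rho\,3^{-r}\max_{t\in[0,1]}t^{k+1}(1-t)^r<\rho\,3^{-r}\Big(\frac{k+1}{r}\Big)^{k+1}=:\varepsilon .$$

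Since $|\log\varepsilon|=O(r)$, we obtain $\rho\,3^{-r}\le\rho\,3^{-r}\,O(1/r)$, which is false for large $r$.

In particular, $\delta_k$ cannot be replaced by $\delta$ in Theorem 4.1, for otherwise the method of Theorem 5.1 would have error $O(\varepsilon)$.
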